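# Pitman–Yor limits of stationary logistic Gaussian random measure fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which random probability measures can be approximated in law by Spatial Logistic Gaussian Processes (SLGPs). With an unrestricted mean and kernel, all of them can. Stationarity in the response variable changes the answer. Take any sequence of isotropic kernels that decrease with distance, with no constraint on variance, length-scale or smoothness. We prove that every limit is either almost surely diffuse or a Pitman–Yor process with concentration parameter zero and a random base measure. The same holds for convergent stationary kernels that are not monotone. When the limit kernel is continuous, we identify the base measure and the form of the spatial dependence. Two consequences are that these models cannot approximate the Dirichlet process, and that Poisson–Dirichlet freezing holds for general stationary regularisations of log-correlated fields. The proofs use Gaussian convexity in place of extreme value theory.

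**Keywords:** Logistic Gaussian process · Random measures · Pitman–Yor process · Covariance kernels · Freezing · Log-concavity

## 1 Introduction

### 1.1 Motivations and context

Two constructions supply many of the priors used for unknown distributions. One assigns random weights to random atoms, as in the Dirichlet process (Ferguson, 1973) and the Pitman–Yor process (Pitman and Yor, 1997). The other exponentiates and normalises a Gaussian process (Leonard, 1978; Lenk, 1988). When the distribution depends on a location $x$, the second construction gives the SLGP

$$\Psi[Z]_x(dt)=\frac{e^{Z(x,t)}\,dt}{\int_{\mathcal T}e^{Z(x,u)}\,du}.$$

Building on Tokdar, Zhu and Ghosh (2010), Gautier and Ginsbourger (2021) asked what kind of stochastic model this is and how the kernel governs it. They treated it as a random measure field and characterised it by the Gaussianity of its log-increments.

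That characterisation does not survive weak limits. Limits matter because the variance, length-scales and smoothness of a kernel range over non-compact sets. They also give the natural way to compare SLGPs with discrete priors.

**Question 1:** Which random probability measure fields are limits of SLGPs?

Proposition 2.3 shows that all of them are. Its construction is far from the centred, stationary Matérn models that Gautier and Ginsbourger implement, which leads to our main question.

**Question 2:** Which discrete priors can be reached with stationary kernels?

Atomic limits have been computed for particular Gaussian fields through detailed study of their extremes (Section 2.1). An arbitrary sequence of kernels can spread its variance over scales in any manner, so a different method is needed. We also address two further questions.

**Question 3:** How are the limits at different locations related?

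**Question 4:** When does the kernel force atoms to appear?

Section 2 introduces the limit objects and answers Question 1. Section 3 considers stationary fields $Z_n$ whose covariances $\kappa_n$ in the response variable satisfy the following condition.

**Condition 1.** At least one of the following holds.

- **(M)** Each $\kappa_n(h)$ is a non-increasing function of $|h|$.
- **(C)** For some constants $c_n$, the functions $\kappa_n-c_n$ converge to a limit $\kappa$ in the sense of distributions, and locally uniformly on $\mathbb R^d\setminus\{0\}$.

Alternative (M) requires no bound or convergence. It covers all Matérn, squared exponential, Cauchy and spherical kernels, and their sums and products. Our main result is the following.

**Theorem 3.5.** *Under Condition 1, every limit in law of $\Psi[Z_n]_x$ is either almost surely diffuse, or a Pitman–Yor process with a deterministic discount $\alpha\in[0,1)$, concentration parameter $0$, and a possibly random base measure.*

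Theorems 3.3 and 3.4 address Questions 3 and 4. Section 4 gives applications, and the longer proofs are in the Appendix.

### 1.2 Further notations and working assumptions

The response space is $\mathcal T=[0,1]^d$ and $\lambda$ is Lebesgue measure. We consider finitely many locations at a time, so the index set $D$ is finite. We omit $x$ when there is only one location. Measures carry the weak topology. By compactness, every sequence of random probability measure fields has a subsequence converging in law.

Except in Proposition 2.3, Gaussian fields are centred and measurable, with continuous covariance. A field on $D\times\mathbb R^d$ is called *stationary* if its law is invariant under translations of $t$ and the covariance of $Z(x,\cdot)$ does not depend on $x$. *Draws* $\xi_1,\xi_2,\dots$ from a random measure $\Xi$ are i.i.d. with law $\Xi$, conditionally on $\Xi$.

We fix a smooth, radially non-increasing probability density $\varphi$, supported in the unit ball, with $0\le\hat\varphi\le1$. The self-convolution of a radially non-increasing bump has these properties. We write $\varphi_r=r^{-d}\varphi(\cdot/r)$.

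## 2 Logistic Gaussian random measure fields and their limits

### 2.1 Atomic limits of exponentiated Gaussian fields

Stable limits for sums of independent Gaussian exponentials were obtained by Bovier, Kurkova and Löwe (2002), and extended to other tails by Ben Arous, Bogachev and Molchanov (2005).

For log-correlated fields, the corresponding *freezing* phenomenon was predicted by Derrida and Spohn (1988) and Carpentier and Le Doussal (2001). Arguin and Zindy (2014) proved Poisson–Dirichlet overlap statistics for one such field. The limiting measure was found by Madaule, Rhodes and Vargas (2016) for star-scale invariant fields and free fields with specific cut-offs. Biskup and Louidor (2018) treated the planar discrete free field, and Bertacco and Hairer (2025) treated convolution approximations.

These works give finer information than ours within their models. Each prescribes the small-scale structure of the covariance, which we leave arbitrary.

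**Definition 2.1.** Let $G$ be a random probability measure and $0<\alpha<1$. We write $\mathrm{PY}(\alpha,G)$ for the law of $\sum_i w_i\delta_{\tau_i}$, where the $\tau_i$ are draws from $G$ and

$$w_i=B_i\prod_{j<i}(1-B_j),\qquad B_i\sim\mathrm{Beta}(1-\alpha,i\alpha).$$

The $B_i$ are independent of each other and of $(G,\tau)$. We write $\mathrm{PY}(0,G)$ for the law of $\delta_{\tau_1}$.

The ranked weights are the normalised jumps of an $\alpha$-stable subordinator, with Poisson–Dirichlet law $\mathrm{PD}(\alpha,0)$. We will recognise these measures from their prediction rule.

**Lemma 2.2.** *Let $N_m=\#\{l\le m:\xi_l=\xi_1\}$ for draws from $\Xi$. Suppose that for some $\alpha\in[0,1]$ and all $m\geq1$,*

$$P(\xi_{m+1}=\xi_1\mid \xi_1,\dots,\xi_m)=\frac{N_m-\alpha}{m}.\tag{1}$$

*If $\alpha=1$, then $\Xi$ is almost surely diffuse. Otherwise $\Xi\sim\mathrm{PY}(\alpha,G)$ for some $G$.*

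*Proof.* The cases $\alpha\in\{0,1\}$ follow from $m=1$, so let $0<\alpha<1$. By exchangeability, (1) applies to every observed value. The partition formed by ties is therefore the $(\alpha,0)$ Chinese restaurant process. It has infinitely many blocks, whose frequencies have the law of $(w_i)$ and sum to one (Pitman, 2006, Theorem 3.2).

Let $\tau_1,\tau_2,\dots$ be the distinct values in order of appearance. Fix a partition of $\{1,\dots,m\}$ with block sizes $\mathbf n=(n_1,\dots,n_k)$. Let $\mu_{\mathbf n}$ be the law of $(\tau_1,\dots,\tau_k)$ restricted to the event that this partition occurs. By exchangeability it depends only on $\mathbf n$, and (1) gives

$$\mu_{\mathbf n+e_j}=\frac{n_j-\alpha}{m}\,\mu_{\mathbf n}.$$

Hence $\mu_{\mathbf n}$ is proportional to the symmetric measure $\mu_{(1,\dots,1)}$, whose normalisation we call $\pi_k$. A new value appears with conditional probability $k\alpha/m$, so $\pi_{k+1}$ projects onto $\pi_k$. Letting $m\to\infty$ shows that $(\tau_i)$ is exchangeable and independent of the partition. De Finetti's theorem provides $G$. ∎

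### 2.2 Unrestricted SLGPs are dense

**Proposition 2.3.** *Every random probability measure field is a limit in law of SLGPs induced by measurable Gaussian fields with rank-one covariance and suitable means.*

*Proof.* It suffices to approximate a field chosen uniformly among $J$ families $(f_{j,x})_{x\in D}$ of positive continuous densities, since such laws are dense.

Let $g$ be standard normal. Choose affine functions $a_1,\dots,a_J$ such that each $a_j(g)$ is the unique largest with probability $1/J$. Put $j(t)=1+(\lfloor Nt_1\rfloor \bmod J)$ and

$$Z(x,t)=\beta\,a_{j(t)}(g)+\log f_{j(t),x}(t).$$

As $N\to\infty$, the measure $\Psi[Z]_x$ converges to the mixture of the $f_{j,x}$ with weights proportional to $e^{\beta a_j(g)}$. Now let $\beta\to\infty$. ∎

*Remark.* Theorem 3.5 needs more than stationarity alone. For independent standard normals $g_1,g_2$, the fields $n(g_1\cos4\pi t+g_2\sin4\pi t)$ produce two atoms of mass $1/2$ in the limit.

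## 3 Limit modes for stationary logistic Gaussian random measure fields

We use three classical facts.

**Lemma 3.1.** *Let $A_j=\log\int e^{Z}dm_j$, where the $m_j$ are finitely many non-zero finite measures with compact support.*

*(a) Define $A'_j$ likewise from a Gaussian field $Z'$, whose covariance differs from that of $Z$ by at most $\varepsilon$ on the union of the supports. For $F\in C^2$,*

$$|\mathbb EF(A)-\mathbb EF(A')|\le\varepsilon\Big(\sum_{i,j}\|\partial_{ij}F\|_\infty+\sum_j\|\partial_jF\|_\infty\Big).$$

*If $F$ is invariant under common shifts of its arguments, an additive constant in the covariances can be ignored.*

*(b) The function $u\mapsto\Phi^{-1}(P(A_1\le u))$ is concave, where $\Phi$ is the standard normal distribution function. The function $u\mapsto P(A_1\le u)$ is log-concave.*

*(c) Reweighting the law of $Z$ by a density proportional to $e^{Z(0)-A_1}$ does not increase the variance of any linear functional of $Z$.*

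*Proof.* Suppose first that the $m_j$ have finite support. Then $A_j$ is convex in $Z$, its gradient is a probability vector, and the entries of its Hessian have absolute sum at most 2.

Part (a) follows by Gaussian interpolation, as in Kahane (1985). A constant is absorbed by adding an independent Gaussian constant to one field. Part (b) is the inequality of Ehrhard (1983), respectively Prékopa (1973), applied to the convex sets $\{A_1\le u\}$. Part (c) is the variance inequality of Brascamp and Lieb (1976), because the weight is log-concave.

The general case follows by Riemann sums. These converge in $L^2$, and their negative moments are bounded by Jensen's inequality. ∎

We distinguish two regimes. In the first, a regular field is perturbed by a noise of vanishing range and arbitrary variance.

**Condition 2.** $Z_n=X_n+R_n$ with independent Gaussian terms. The covariance of $X_n$ converges uniformly on $(D\times\mathcal T)^2$ to that of a Gaussian field $X$. The field $R_n$ is stationary, and its covariances and cross-covariances tend to $0$ locally uniformly in the lag $h\ne0$.

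**Lemma 3.2.** *Suppose $\kappa_n-c_n\to\kappa$ as distributions. Put*

$$\rho_n=\kappa_n-\varphi*\kappa_n,\qquad \rho=\kappa-\varphi*\kappa,\qquad v_r=(\varphi_r*\rho)(0).$$

*(a) If $\kappa$ is not a continuous function, then $v_r\to\infty$ as $r\to0$.*

*(b) If $\kappa$ is continuous and (C) holds, then $\Psi[Z_n]$ has the law of $\Psi[X_n+R_n]$ for fields satisfying Condition 2. This extends to several locations if the same hypotheses hold for all cross-covariances.*

*Proof.* (a) Since $0\le\hat\varphi\le1$, each $\rho_n$ is positive definite, and so is the limit $\rho$. By the Bochner–Schwartz theorem, $\rho$ has a positive spectral measure $\mu$. This measure is infinite, as otherwise $\kappa$ would be continuous. Apply Fatou's lemma to $v_r=\int\hat\varphi(r\omega)\,\mu(d\omega)$.

(b) If $r_n\to0$ slowly enough, then $\varphi_{r_n}*\kappa_n-c_n\to\kappa$ locally uniformly. Give $X_n$ the covariance $\varphi_{r_n}*\kappa_n$ and $R_n$ the covariance $\kappa_n-\varphi_{r_n}*\kappa_n$. Replacing $X_n(t)$ by $X_n(t)-X_n(0)$ removes $c_n$ and does not change $\Psi$. For several locations, apply the same convolution to every cross-covariance. ∎

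### 3.1 Continuous limit kernels

**Theorem 3.3.** *Under Condition 2, every limit in law $\Xi$ of the fields $\Psi[Z_n]$ has one of the following forms, indexed by $\alpha\in[0,1]$.*

- *If $\alpha=1$, then $\Xi$ has the law of $\Psi[X]$.*
- *If $\alpha=0$, then each $\Xi_x$ is a Dirac mass at a uniform point.*
- *If $0<\alpha<1$, then in law, jointly over $x\in D$,*

$$\Xi_x\ \propto\ \sum_{i\ge1}\Gamma_i^{-1/\alpha}\,V_i(x)\,e^{X(x,U_i)}\,\delta_{U_i}.\tag{2}$$

*Here $(\Gamma_i)$ is a unit-rate Poisson process, the $U_i$ are i.i.d. uniform on $\mathcal T$, and the $V_i$ are i.i.d. in $[0,\infty)^D$ with $\mathbb EV_i(x)^\alpha=1$. These three sequences and $X$ are independent.*

*In particular, $\Xi_x\sim\mathrm{PY}(\alpha,\Psi[\alpha X]_x)$ whenever $\alpha<1$.*

*Main elements of the proof.* Outside the Dirac case, a rescaling of $e^{R_n}dt$ converges along a subsequence to a completely random measure. Let $\nu$ be its Lévy measure.

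Ehrhard's inequality makes the tail of $\nu$ log-convex on a logarithmic scale. Stationarity lets us express the truncated first moment of $\nu$ through the Gaussian measure of a single convex set, which makes it log-concave. Only power laws have both properties. The full proof is in Appendix A.2.

### 3.2 Singular limit kernels

**Theorem 3.4.** *Let $Z_n$ be stationary. Suppose that $\kappa_n-c_n$ is bounded on compact subsets of $\mathbb R^d\setminus\{0\}$, uniformly in $n$. Suppose also that it converges to a distribution $\kappa$ that is not a continuous function. Then every limit $\Xi$ of $\Psi[Z_n]$ satisfies (1) for some $\alpha\in[0,1]$, and*

$$\alpha^2\le\liminf_{r\to0}\frac{2d\log(1/r)}{v_r}.\tag{3}$$

Rule (1) is an identity of the type introduced by Ghirlanda and Guerra (1998), which is also the route taken by Arguin and Zindy (2014). The usual derivations need a perturbation of the model or knowledge of its free energy. We use instead the log-concavity of the field given one draw. That observation appears in recent work on the Edwards–Anderson model (arXiv:2612.47098). Chen, Ho and Issa (2026) make a related use of symmetry and log-concavity.

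*Proof.* Write $\Lambda(B)=\int_Be^{Z_n}dt$. Let $\mathbb E_n$ average over $Z_n$ and over draws from $\Psi[Z_n]$. Lemma A.1 shows that $\Xi(\partial\mathcal T)=0$ almost surely.

*Step 1: a local average that detects ties.* For $r<1$, put $\ell=(\varphi_r-\varphi_r*\varphi)*Z_n$. Then

$$\mathrm{Cov}\big(\ell(t),Z_n(t+h)\big)=g_n(h):=(\varphi_r*\rho_n)(h).$$

The Fourier multiplier defining $\ell$ is $\hat\varphi(r\omega)(1-\hat\varphi(\omega))$. It lies in $[0,1]$ and is at most $C/|r\omega|^2$. With $v=g_n(0)$, it follows that

$$|g_n|\le v,\qquad \mathrm{Var}\,\ell(0)\le v,\qquad \mathbb E|\nabla\ell(0)|^2\le Cv/r^2.\tag{4}$$

As $n\to\infty$, we have $v\to v_r$ and $g_n/v\to q_r:=\varphi_r*\rho/v_r$ locally uniformly. The distribution $\rho$ is locally bounded away from $0$, and $v_r\to\infty$ by Lemma 3.2. Hence $q_r\to\mathbf 1_{\{0\}}$ pointwise as $r\to0$, with $|q_r|\le1$.

*Step 2: concentration at a draw.* Fix a small $\delta>0$. Put $Q=[-\delta,\delta]^d$, $\mathcal T_\delta=[\delta,1-\delta]^d$ and $w=e^{Z_n(0)}/\Lambda(Q)$. For $t\in[0,\delta]^d$, the cube $t+Q$ contains $[0,\delta]^d$. Stationarity therefore gives

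$$\mathbb Ew=\delta^{-d}\,\mathbb E\int_{[0,\delta]^d}\frac{e^{Z_n(t)}}{\Lambda(t+Q)}\,dt\le\delta^{-d}.$$

Let $\bar\ell=\mathbb E[w\,\ell(0)]/\mathbb Ew$. For $t\in\mathcal T_\delta$ we have $\Lambda(\mathcal T)\ge\Lambda(t+Q)$. By stationarity and Lemma 3.1(c),

$$\mathbb E_n\big[(\ell(\xi_1)-\bar\ell)^2;\ \xi_1\in\mathcal T_\delta\big]\le\mathbb E\big[w\,(\ell(0)-\bar\ell)^2\big]\le\delta^{-d}v.\tag{5}$$

*Step 3: the prediction rule.* Let $f=f(\xi_1,\dots,\xi_m)$ be continuous, bounded by $1$, and zero when $\xi_1\notin\mathcal T_\delta$. Gaussian integration by parts against $\prod_{l\le m}e^{Z_n(t_l)}/\Lambda(\mathcal T)^m$ gives

$$\mathbb E_n[f\,\ell(\xi_1)]=\mathbb E_n\Big[f\Big(\sum_{l\le m}g_n(\xi_l-\xi_1)-m\,g_n(\xi_{m+1}-\xi_1)\Big)\Big].$$

By (5), the left side differs from $\bar\ell\,\mathbb E_nf$ by at most $(\delta^{-d}v)^{1/2}$. Divide by $v$, let $n\to\infty$, and then let $r\to0$. For draws from $\Xi$ we obtain

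$$\lim_{r\to0}\limsup_{n\to\infty}\Big|\frac{\bar\ell}{v}\,\mathbb E_nf-\mathbb E\big[f\,(N_m-m\mathbf 1\{\xi_{m+1}=\xi_1\})\big]\Big|=0.\tag{6}$$

Take $m=1$ and a fixed $f_0\ge0$ with $\mathbb Ef_0>0$. Then $\bar\ell/v$ tends, in this iterated sense, to

$$\alpha:=\mathbb E[f_0;\ \xi_2\ne\xi_1]/\mathbb Ef_0\in[0,1].$$

The same $f_0$ serves for every smaller $\delta$. Substituting in (6) gives $\mathbb E[f\,(N_m-\alpha-m\mathbf 1\{\xi_{m+1}=\xi_1\})]=0$ for all admissible $f$. Since $\Xi(\partial\mathcal T)=0$, this is (1).

*Step 4: the bound on $\alpha$.* Let $S=\sup_{\mathcal T}\ell$, whose variance is at most $v$. Applying (5) with $f_0$, and using $\ell(\xi_1)\le S$, gives $\bar\ell\le\mathbb ES+C\sqrt v$ for large $n$.

Cover $\mathcal T$ by $\lceil1/r\rceil^d$ cubes of side $r$. By (4) and Dudley's bound, the supremum on each cube has mean at most $C\sqrt v$. It is sub-Gaussian about its mean with variance parameter $v$. Hence

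$$\mathbb ES\le\sqrt{2dv\log(1/r)}+C\sqrt v.$$

Dividing by $v$ and passing to the limit gives (3). ∎

### 3.3 Arbitrary decreasing kernels

**Theorem 3.5.** *Let $Z_n$ be stationary and satisfy Condition 1. Every limit in law $\Xi$ of $\Psi[Z_n]_x$ is either almost surely diffuse, or has law $\mathrm{PY}(\alpha,G)$ for some $\alpha\in[0,1)$ and some random probability measure $G$.*

*Proof.* Under (C), combine Lemma 3.2 with Theorems 3.3 and 3.4 and Lemma 2.2.

Assume (M), and write radial functions as functions of the radius. In law, $Z_n$ is a sum of independent fields with covariances $\varphi*\kappa_n$ and $\rho_n$. Call the first field $Y_n$. Its semivariogram is

$$\eta_n(h)=(\varphi*\kappa_n)(0)-(\varphi*\kappa_n)(h).$$

Convolution preserves radial monotonicity, so $\eta_n$ is radially non-decreasing. Also $\sqrt{\eta_n}$ is subadditive. With $W_n=\eta_n(2)$, this gives $\eta_n(h)\le(1+|h|)^2W_n$.

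For $R\ge1$ we have $(\varphi*\kappa_n)(R+1)\le\kappa_n(R)$, and therefore

$$\int\varphi(h)\big(\kappa_n(h)-\kappa_n(R)\big)\,dh\le\eta_n(R+1).$$

The integrand is non-negative. Taking $c_n=\kappa_n(1)$ and using monotonicity, we deduce that for $0<\delta<1$,

$$\sup_{\delta\le|h|\le R}|\kappa_n-c_n|+\int_{|h|\le R}|\kappa_n-c_n|\,dh\le C_{\delta,R}\,W_n.\tag{7}$$

Along a subsequence, one of two cases occurs.

*Case 1: $W_n$ is bounded.* By (7), a further subsequence of $\kappa_n-c_n$ converges to a distribution $\kappa$. If $\kappa$ is not a continuous function, Theorem 3.4 and Lemma 2.2 apply. If it is, monotonicity makes the convergence locally uniform away from $0$, so (C) holds.

*Case 2: $W_n\to\infty$.* We show that $\Xi$ is a Dirac mass. By (7), the functions $\eta_n/W_n$ are locally Lipschitz, uniformly in $n$. A subsequence converges locally uniformly to a function $\eta$ with $\eta(2)=1$. Monotonicity and subadditivity give $\eta(h)>0$ for $h\ne0$.

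For $a,b\in\mathcal T$, consider

$$q_n(t)=\frac{\eta_n(t-a)-\eta_n(t-b)}{W_n}=\frac{\mathrm{Cov}(Y_n(b)-Y_n(a),Y_n(t))}{W_n}.$$

Its squared Cameron–Martin norm is $2\eta_n(a-b)/W_n^2$, which tends to $0$. For each real $\theta$, the total variation distance between the laws of $Y_n$ and $Y_n+\theta q_n$ thus tends to $0$.

Consequently the law of $\Xi$ is invariant under multiplication by $e^{\theta q}$ followed by normalisation, where $q=\eta(\cdot-a)-\eta(\cdot-b)$. Differentiating the expected mean of $q$ at $\theta=0$ gives $\mathbb E\,\mathrm{Var}_\Xi(q)=0$.

Almost surely, $q$ is therefore constant on the support of $\Xi$ for all rational $a,b$, and by continuity for all $a,b$. If $a$ and $b$ lie in the support, then $q(a)=q(b)$ reads $-\eta(a-b)=\eta(a-b)$. Hence $a=b$. ∎

## 4 Applications to prior modelling and freezing

### 4.1 Which discrete priors can be reached

**Corollary 4.1.** *Under Condition 1, no limit is a Dirichlet process with diffuse base measure. More generally, no limit is a Pitman–Yor process with diffuse base measure, discount $\sigma\in[0,1)$ and non-zero concentration $\theta>-\sigma$.*

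*Proof.* Let $p_m=P(\xi_1=\dots=\xi_m)$. By Theorem 3.5, every limit satisfies $p_3=p_2(1+p_2)/2$. The Pitman–Yor process has $p_2=(1-\sigma)/(1+\theta)$ and $p_3=p_2(2-\sigma)/(2+\theta)$. These relations are compatible only if $\theta(\theta+\sigma)=0$. ∎

Conversely, every discount occurs.

**Proposition 4.2.** *For each $\alpha\in(0,1)$ there are numbers $s_n$ such that fields $R_n(t)$ with covariance $s_n\varphi(nh)$ satisfy $\Psi[R_n]\to\mathrm{PY}(\alpha,\lambda)$. For any independent Gaussian field $X$, the fields $\Psi[X+R_n]$ then converge to (2) with $V_i\equiv1$.*

*Proof.* Fix $n$ and consider $\mathbb E|\xi_1-\xi_2|$ under the covariance $s\varphi(nh)$. It is continuous in $s$ and equals $e_0=\mathbb E|U_1-U_2|$ at $s=0$. It tends to $0$ as $s\to\infty$, by Case 2 above.

Choose $s_n$ so that it equals $\alpha e_0$. A limit of $\Psi[R_n]$ with index $\alpha'$ in Theorem 3.3 gives the value $\alpha'e_0$, so every subsequential limit has index $\alpha$. The second claim follows from Step 7 of Appendix A.2. ∎

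For $X=0$, formula (2) is a normalised compound random measure in the sense of Griffin and Leisen (2017), with a stable directing measure. Under Condition 2, Gaussian tilts of these dependent priors are thus the only limits other than SLGPs and Dirac masses.

For the limits (2), convergence of priors also gives convergence of posteriors based on finitely many rounded observations. Indeed, for boxes $B_i$, the likelihood $\prod_i\Xi_{x_i}(B_i)$ is bounded, and almost surely positive and continuous under the limit.

### 4.2 Freezing for general stationary regularisations

**Corollary 4.3.** *Assume (C), where $\kappa$ is a function equal to $\gamma^2\log(1/|h|)+O(1)$ near $0$ and $\gamma>\sqrt{2d}$. Then every limit of $\Psi[Z_n]$ is purely atomic, with law $\mathrm{PY}(\alpha,G)$ for some $\alpha\le\sqrt{2d}/\gamma$.*

*Proof.* Here $v_r=\gamma^2\log(1/r)+O(1)$. Apply Theorem 3.4 and Lemma 2.2. ∎

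An example is the Matérn family with smoothness $\nu\to0$ and variance $\gamma^2/(2\nu)$. Its kernels $\gamma^2(|h|/2)^\nu K_\nu(|h|)/\Gamma(1+\nu)$ converge to $\gamma^2K_0(|h|)$ in the sense of (C).

*Remark (the bound is sharp).* Take $\kappa=\gamma^2K_0(|\cdot|)$ and $0<\alpha<\sqrt{2d}/\gamma$. Let $X_r$ have covariance $\varphi_r*\kappa$. Then $\Psi[\alpha X_r]$ converges to a normalised subcritical multiplicative chaos $G$ (Robert and Vargas, 2010).

By Proposition 4.2, the kernels $\varphi_{r_n}*\kappa+s_n\varphi(n\,\cdot)$ produce the limit $\mathrm{PY}(\alpha,G)$ if $r_n\to0$ slowly. They satisfy (C) because $s_nn^{-d}\to0$. Otherwise, along a subsequence, Case 2 above or (3) applied to $R_n$ would force $\alpha=0$.

## 5 Conclusion and discussions

Unrestricted SLGPs approximate every random probability measure field. With isotropic decreasing kernels, a limit that has atoms is purely atomic, and the law of its weights is fixed by a single number.

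For continuous limit kernels, Theorem 3.3 and Proposition 4.2 determine the marginal limits completely. For singular limit kernels we obtain the law of the weights and their independence from the locations. In that case we do not identify the base measure or the diffuse limits, which we expect to be normalised multiplicative chaos measures. Nor do we compute $\alpha$ for a given regularisation. The last remark shows that the limit kernel alone does not determine it.

On the spatial side, it remains open which laws of the marks $V_i$ can occur in (2).

## Appendix: Details of the proofs in Section 3

### A.1 No mass on the boundary

**Lemma A.1.** *Under the hypotheses of Theorem 3.4, $\Xi(\partial\mathcal T)=0$ almost surely.*

*Proof.* We treat the face $t_1=0$, the others being identical. Fix $J\ge2$, $L\ge1$ and $\delta\le1/(4J)$. Let $S_j=[s_j,s_j+\delta]\times[0,1]^{d-1}$. Here $s_1=0$, and for $2\le j\le J$ the position $s_j$ is uniform on $\big[\frac{j-1}J,\frac{j-1}J+\frac1{4J}\big]$, independently of $Z_n$. These slabs are at least $1/(2J)$ apart. Put

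$$A_j=\log\Lambda(S_j),\qquad F(A)=\frac{e^{A_1/L}}{\sum_je^{A_j/L}}.$$

Given the positions, compare $Z_n$ with a field that has covariance $\rho_n$ on each slab and is independent across slabs. After subtracting $c_n$, the covariances differ by $\varphi*(\kappa_n-c_n)$ within a slab and by $\kappa_n-c_n$ across slabs. Both are bounded uniformly in $n$ and $\delta$. For the comparison field, $\mathbb EF=1/J$ by symmetry. Lemma 3.1(a) yields

$$\mathbb EF(A)\le 1/J+C_J/L.$$

For $j\ge2$, the average of $\Lambda(S_j)$ over $s_j$ is at most $4J\delta\,\Lambda(\mathcal T)$. Thus $\Lambda(S_j)\le\sqrt\delta\,\Lambda(\mathcal T)$ for all $j\ge2$, except with probability at most $4J^2\sqrt\delta$. If also $\Lambda(S_1)\ge\delta^{1/4}\Lambda(\mathcal T)$, then $F(A)\ge(1+J\delta^{1/(4L)})^{-1}$. Hence

$$\mathbb E\,\Psi[Z_n](S_1)\le\delta^{1/4}+4J^2\sqrt\delta+\big(1+J\delta^{1/(4L)}\big)\big(1/J+C_J/L\big).$$

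Let $n\to\infty$, $\delta\to0$, $L\to\infty$ and $J\to\infty$, in that order. ∎

### A.2 Proof of Theorem 3.3

Until Step 7 we take $X_n=0$. Put $L_{n,x}(B)=\int_Be^{R_n(x,t)}dt$, and omit $x$ in statements about one location. Boxes have rational corners. We call boxes *separated* if they are at positive distance from each other.

By Lemma 3.1(a), the restrictions of $R_n$ to finitely many separated boxes may be replaced by independent copies. For functions of the log-masses with bounded first and second derivatives, this changes expectations by $o(1)$. We refer to this as *decoupling*.

**Step 0: the Dirac case.** Suppose that for every box $B$,

$$\sup_bP\big(b\le\log L_n(B)\le b+1\big)\to0.\tag{8}$$

For separated $B,B'\subset\mathcal T$, decoupling shows that $|\log L_n(B)-\log L_n(B')|\to\infty$ in probability. The smaller of the two normalised masses tends to $0$, so $\Xi_x$ is a Dirac mass.

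Each grid cube $B$ of side $1/N$ belongs to a family of $(N-2)^d$ separated translates inside $\mathcal T$. Decoupling and symmetry give $\limsup_n\mathbb E\,\Psi[R_n](B)\le(N-2)^{-d}$. Letting $N\to\infty$ shows that $\mathbb E\Xi_x\le\lambda$, so the atom is uniformly located.

**Step 1: a completely random limit.** Now suppose (8) fails. Along a subsequence, there are a box $B_*$ and constants $b_n$ such that $P(1\le L_n(B_*)/b_n\le e)$ stays bounded away from $0$. From now on $L_n$ denotes $L_n/b_n$.

Extract a further subsequence so that all the $L_{n,x}(B)$ converge jointly in law, as $[0,\infty]$-valued variables, to limits $L_x(B)$. The limit is finitely additive and invariant under rational translations. Decoupling, applied to Laplace transforms, shows that separated boxes have independent masses.

The box $B_*$ contains $J$ separated translates of any sufficiently thin slice $S$ of itself. Hence

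$$\mathbb Ee^{-L(S)}\ge\big(\mathbb Ee^{-L(B_*)}\big)^{1/J},\qquad\text{with }\ \mathbb Ee^{-L(B_*)}>0.$$

So $L(S)\to0$ in probability as the thickness tends to $0$. By covering, the same holds for slices of any box. Shrinking boxes slightly then extends independence to boxes with disjoint interiors.

It follows that $\mathbb Ee^{-sL(B)}=e^{-\lambda(B)\psi(s)}$ for $s>0$, where by the Lévy–Khintchine formula

$$\psi(s)=a+cs+\int_{(0,\infty)}(1-e^{-sz})\,\nu(dz).$$

Here $a,c\ge0$ and $\int(1\wedge z)\,\nu(dz)<\infty$. The term $a$ accounts for infinite mass. Define

$$H(u)=a+\nu\big((e^u,\infty)\big),\qquad M(u)=c+\int_{(0,e^u]}z\,\nu(dz).$$

The function $M$ is not identically zero, because $P(1\le L(B_*)\le e)>0$.

Let $L^\varepsilon$ be the mass of a cube of volume $\varepsilon$. By Laplace transforms, the measures $\varepsilon^{-1}(1-e^{-z})P(L^\varepsilon\in dz)$ converge weakly on $[0,\infty]$ to $c\delta_0+(1-e^{-z})\nu+a\delta_\infty$. At continuity points, as $\varepsilon\to0$,

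$$\varepsilon^{-1}P(L^\varepsilon>e^u)\to H(u),\qquad \varepsilon^{-1}\mathbb E[L^\varepsilon;\,L^\varepsilon\le e^u]\to M(u).\tag{9}$$

The convexity inequalities in the next two steps are first obtained outside a countable set. They extend everywhere by right-continuity.

**Step 2: $H$ is log-convex.** By Lemma 3.1(b) and passage to the limit in $n$, the function $u\mapsto\Phi^{-1}(P(L^\varepsilon\le e^u))$ is concave. Put $z_\varepsilon=\Phi^{-1}(1-\varepsilon)$. Since $\varepsilon^{-1}(1-\Phi(z_\varepsilon+y/z_\varepsilon))\to e^{-y}$, (9) gives

$$z_\varepsilon\Big(\Phi^{-1}\big(P(L^\varepsilon\le e^u)\big)-z_\varepsilon\Big)\to-\log H(u)\in(-\infty,\infty].$$

Hence $H(\theta u+(1-\theta)u')\le H(u)^\theta H(u')^{1-\theta}$ for $0<\theta<1$. In particular, $H$ is either identically zero or everywhere positive.

**Step 3: $M$ is log-concave.** For rational $\delta>0$, put $Q=[-\delta,\delta]^d$, $E=[0,\delta]^d$ and $E^+=[-\delta,2\delta]^d$. Define

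$$m_n(u)=b_n^{-1}\,\mathbb E\big[e^{R_n(0)};\ L_n(Q)\le e^u\big].$$

By the Cameron–Martin formula, the weight $e^{R_n(0)}$ adds a deterministic function to $R_n$, up to a constant factor. So $m_n$ is log-concave by Lemma 3.1(b). For measurable $g\ge0$, stationarity gives

$$\delta^d\int g\,dm_n=\mathbb E\int_Eg\big(\log L_n(t+Q)\big)\,L_n(dt).\tag{10}$$

Since $E\subset t+Q\subset E^+$ for $t\in E$,

$$\mathbb E[L_n(E);\,L_n(E^+)\le e^u]\ \le\ \delta^dm_n(u)\ \le\ \mathbb E[L_n(E);\,L_n(E)\le e^u].$$

The upper bound has limit superior at most $\mathbb E[L(E);L(E)\le e^u]$. For any $u'<u$, the lower bound has limit inferior at least

$$\mathbb E\big[L(E);\,L(E)\le e^{u'}\big]\;P\big(L(E^+\setminus E)<e^u-e^{u'}\big).$$

The last probability tends to $1$ as $\delta\to0$. By (9), at continuity points of $M$,

$$\lim_{\delta\to0}\limsup_{n\to\infty}|m_n(u)-M(u)|=0.\tag{11}$$

Thus $M$ is log-concave.

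**Step 4: $a=0$.** Dominated convergence gives $M(u)=o(e^u)$ as $u\to\infty$. There are therefore continuity points $u_1<u_2$ and a number $\theta\in(0,1)$ with

$$0<M(u_2)<M(u_1)\,e^{\theta(u_2-u_1)}.$$

By (11), we can fix $\delta$ so that $m_n$ satisfies the same inequalities for all large $n$. Log-concavity then gives $m_n(u)\le Ce^{\theta u}$ for $u\ge u_2$, uniformly in large $n$.

Apply (10) to $g(u)=e^{-u}\mathbf 1\{u>u_0\}$ with $u_0\ge u_2$. This yields

$$\tfrac12P\big(L_n(E)>e^{u_0}>L_n(E^+\setminus E)\big)\le\delta^d\int_{u_0}^\infty e^{-u}m_n(u)\,du\le C'e^{-(1-\theta)u_0}.$$

Let $n\to\infty$ and then $u_0\to\infty$. We get $(1-e^{-a\delta^d})\,e^{-a(3^d-1)\delta^d}=0$, so $a=0$.

**Step 5: $\nu$ vanishes or is a power law.** If $\nu=0$, then $L_x=c\lambda$ for every $x$, with $c>0$. This is the case $\alpha=1$.

Suppose $\nu\ne0$. Then $H$ is positive, log-convex and tends to $0$. Using right derivatives, put

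$$\alpha(u)=-(\log H)'(u),\qquad\beta(u)=(\log M)'(u).$$

Since $dM=-e^u\,dH$, we have $\beta M=\alpha He^u$. Both $\alpha$ and $\beta$ are positive, and both are non-increasing by Steps 2 and 3.

For $w\le u$ we have $\alpha(w)\ge\alpha(u)$ and $H(w)\ge H(u)e^{\alpha(u)(u-w)}$. Therefore

$$M(u)=c+\int_{-\infty}^ue^w\alpha(w)H(w)\,dw\ \ge\ c+\beta(u)M(u)\int_0^\infty e^{-(1-\alpha(u))y}\,dy.\tag{12}$$

This forces $\alpha(u)<1$ and $\alpha(u)+\beta(u)\le1$.

For $w\ge u$ we have $\beta(w)\le\beta(u)<1$ and $M(w)\le M(u)e^{\beta(u)(w-u)}$. Therefore

$$H(u)=\int_u^\infty e^{-w}\beta(w)M(w)\,dw\ \le\ \frac{\alpha(u)H(u)}{1-\beta(u)},$$

which gives $\alpha(u)+\beta(u)\ge1$.

Two non-increasing functions with constant sum are constant. Hence $\nu((z,\infty))=Cz^{-\alpha}$ for some $\alpha\in(0,1)$, and (12) gives $c=0$.

**Step 6: several locations.** In the case $\nu\neq0$, the vector $(L_x(\mathcal T))_{x\in D}$ is finite and infinitely divisible, with no drift. Let $\boldsymbol\nu$ be its Lévy measure.

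Fix a non-zero $s\in[0,\infty)^D$. Lemma 3.1(b) applies to $\log\sum_xs_xL_{n,x}(B)$. By the argument of Step 2, the function $H_s(u)=\boldsymbol\nu\{z:s\cdot z>e^u\}$ is log-convex. Moreover,

$$\max_x\boldsymbol\nu\{s_xz_x>e^u\}\le H_s(u)\le\sum_x\boldsymbol\nu\{|D|\,s_xz_x>e^u\}.$$

Both bounds are positive multiples of $e^{-\alpha u}$. So $\log H_s(u)+\alpha u$ is bounded and convex on $\mathbb R$, and hence constant.

The joint Laplace exponent is therefore homogeneous of degree $\alpha$. By uniqueness of Lévy measures, $\boldsymbol\nu(tA)=t^{-\alpha}\boldsymbol\nu(A)$. In polar coordinates, $\boldsymbol\nu$ is thus the intensity of the points $\Gamma_i^{-1/\alpha}V_i$ for some i.i.d. vectors $V_i$. The marginals agree, so rescaling $b_n$ makes $\mathbb EV_i(x)^\alpha=1$ for all $x$.

The $L_x(B)$ now have the joint law of the box masses of the measures $\sum_i\Gamma_i^{-1/\alpha}V_i(x)\delta_{U_i}$. Approximating continuous functions by step functions gives joint convergence in law of the measures. The limiting total masses are positive and finite, so the normalised measures converge too.

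**Step 7: restoring $X_n$.** Let $\Pi$ be the subsequential limit of $\Psi[R_n]$ found above, taken independent of $X$. Let $X^{(N)}$ be the multilinear interpolation of $X$ on the grid of mesh $1/N$. It has continuous paths, and $\sup_{x,t}\mathbb E(X^{(N)}-X)^2\to0$.

For fixed $N$, the continuous mapping theorem shows that $\Psi[X^{(N)}+R_n]$ converges to the normalisation of $e^{X^{(N)}}\Pi$. As $N\to\infty$, the latter converges to the normalisation of $e^X\Pi$, because $\mathbb E\int|e^{X^{(N)}}-e^X|\,d\Pi_x\to0$.

It remains to replace $X^{(N)}$ by $X_n$. Products $\prod_j\int f_j\,d\Xi_{x_j}$, with $f_j$ positive and continuous, determine convergence in law. Each is the exponential of a bounded sum of differences of log-integrals, so Lemma 3.1(a) applies to it. The replacement changes its expectation by an amount tending to $0$ as $n\to\infty$ and then $N\to\infty$. This proves the three forms in the theorem.

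Finally, given $X$, the non-zero weights and their locations in (2) form a Poisson process with intensity $\alpha z^{-1-\alpha}dz\;e^{\alpha X(x,t)}dt$. Its normalised weights have law $\mathrm{PD}(\alpha,0)$, independently of $X$ and of the locations (Pitman and Yor, 1997). Hence $\Xi_x\sim\mathrm{PY}(\alpha,\Psi[\alpha X]_x)$. ∎
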